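# Efficient Learning of Non-Sparse Hamiltonians with Single-Qubit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** To characterize a quantum device one must learn its Hamiltonian, preferably without the entangling gates that are still to be calibrated. Existing polynomial-time methods of this kind need a Hamiltonian that is local or sparse on the Pauli basis, or they recover only its large Pauli coefficients. In this work, we show that single-qubit operations suffice to learn every bounded Hamiltonian that is a matrix product operator. For $n$ qubits, bond dimension $D$ and error $\epsilon$ in the $\ell_2$ norm of all $4^n$ coefficients, the quantum and classical costs are polynomial in $n$, $D$ and $1/\epsilon$. The class contains all sparse Hamiltonians, even in an unknown local frame, as well as Hamiltonians whose coefficients are all exponentially small. For an arbitrary bounded Hamiltonian, the output is within $\epsilon$ of being as accurate as the best approximation of bond dimension $D$. Each shot uses two short forward evolutions and single-qubit measurements with classical feed-forward. We also prove that without feed-forward, any constant number of evolutions per shot leads to exponential cost, already at constant bond dimension.

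## 1 Introduction

Quantum simulators and processors have reached sizes at which their interactions can no longer be checked one at a time. Recovering these interactions from the dynamics is the task of *Hamiltonian learning*. Single-qubit operations are usually the best-calibrated part of a device, whereas entangling gates are built from the very interactions under study. It is therefore natural to ask which Hamiltonians can be learned efficiently with single-qubit operations alone.

We first review the available methods and their scope. Yu, Sun, Han and Yuan [1] allow Pauli terms of any weight at unknown positions, provided there are few of them. Their protocol needs only local operations, and they leave the non-sparse case open. Huang et al. [2] reach the Heisenberg limit for a known bounded-degree structure, and Bakshi et al. [3] also learn the structure of local Hamiltonians. Later works [4–6] reduce the evolution time for $s$-sparse Hamiltonians to $\tilde O(s/\epsilon)$. Xu et al. [7] treat sparse few-body Hamiltonians under state preparation and measurement (SPAM) errors.

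Two recent methods drop sparsity. He et al. [9] learn general Hamiltonians at a cost that grows with the Hilbert-space dimension. Zhou and Gong [8] estimate each coefficient of any bounded Hamiltonian to additive error $\epsilon$ with product states and product measurements. However, such a guarantee says little when the weight is spread out. The Hamiltonian $\big((X+Z)/\sqrt2\big)^{\otimes n}$ has unit norm, but no coefficient exceeds $2^{-n/2}$, so zero is an admissible estimate. This is just $Z^{\otimes n}$ in a rotated frame, which also shows how fragile sparsity is.

A more stable notion of simplicity is the bond dimension of a *matrix product operator* (MPO), the standard format for Hamiltonians in many-body numerics [10]. Tensor networks have served as simulators when fitting a parametrized Hamiltonian [11]. To learn an unknown MPO, one could encode the Hamiltonian in a pseudo-Choi state [12, 4] and apply matrix product state tomography [13–15]. That route needs entangled ancillas and many entangling gates. With single-qubit measurements, Lee et al. [16] learn states that are sparse in an unknown product basis, but their running time is polynomial only for constant sparsity.

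In this work, we learn every MPO Hamiltonian in polynomial time with no entangling operation other than the unknown evolution. At each cut of the chain, the qubits on the left act as a programmable sensor. The qubits on the right are never measured and act as a quantum memory. Two successive uses of the sensor contract two copies of the Hamiltonian across the cut, which is the information that tomography otherwise obtains from disentangling circuits.

**Contributions.** To our knowledge, Theorem 1 is the first polynomial-time algorithm for MPO Hamiltonians with single-qubit operations. It uses $\tilde O(n^3D^5/\epsilon^4)$ shots, with no locality, injectivity or conditioning assumption. The dependence on precision improves to $\epsilon^{-2}$ when the nonzero singular values across the cuts are bounded below. The algorithm is agnostic, so it also covers Hamiltonians whose coefficients are merely uneven, the situation raised in [1]. Theorem 2 gives an exponential separation between protocols with and without feed-forward.

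Several ingredients come from earlier work.

- The adaptive measurement is that of Walgate et al. [17]. Such measurements were used for single-parameter metrology in [18] and for state certification in [19].
- Obtaining correlators from successive weak measurements by a sensor qubit is known in noise spectroscopy [20].
- The sweep follows [13, 14, 21], and the interpolation in time follows [22, 23].
- Our lower bound shares with [19] the use of overlaps that multiply across independently measured subsystems.

The new steps are a bounded-weight probe for an arbitrary MPO, its use with the unmeasured qubits as a memory, and the parity argument in the lower bound.

**Organization.** Section 2 sets up the problem and the noise model. Section 3 describes the protocol, and Section 4 states its guarantee. Section 5 gives the lower bound, and Section 6 concludes. Full proofs are in the appendices.

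## 2 Background

### 2.1 Problem Setting

Let $n\ge2$ and let
$$H=\sum_{\alpha\in\mathsf P^n}s_\alpha P_\alpha,\qquad \mathsf P^n=\{I,X,Y,Z\}^{\otimes n},$$
be traceless with operator norm $\|H\|\le1$. Other norm bounds are handled by rescaling time.

On $k$ qubits we use the inner product $\langle A,B\rangle=2^{-k}\operatorname{Tr}(A^\dagger B)$. Its norm $\|A\|_2$ is the $\ell_2$ norm of the Pauli coefficients. The Hermitian operators form a real Hilbert space $\mathsf H_k$, and $\mathsf H_n=\mathsf H_k\otimes\mathsf H_{n-k}$. We write $\|\cdot\|_1$ for the usual trace norm.

The $k$th cut divides the qubits into $L=\{1,\dots,k\}$ and $R=\{k+1,\dots,n\}$. For $A\in\mathsf H_n$, let $S_k(A)$ be the matrix of its Pauli coefficients, with rows indexed by strings on $L$ and columns by strings on $R$. We say that $A$ has *bond dimension* at most $D$ if $\operatorname{rank}S_k(A)\le D$ for all $1\le k<n$. Equivalently, $A$ is an MPO with matrices of size at most $D$ [10, 21]. Define
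$$\mathrm{opt}_D=\min\{\|H-A\|_2:\ A\in\mathsf H_n\text{ has bond dimension at most }D\}.$$

The following examples follow from counting ranks. Removing the trace adds at most one to $D$.

- A sum of $s$ products of arbitrary single-qubit operators has $D\le s$ in every qubit ordering. This includes $s$-sparse Hamiltonians in unknown local frames.
- A collective interaction $g(\sum_jZ_j)$ has $D\le n$ for every function $g$.
- Conjugation by an unknown nearest-neighbor circuit of depth $\ell$ multiplies $D$ by at most $16^\ell$.

We seek an MPO $\hat H$ with small $\|\hat H-H\|_2$. This controls every coefficient. It also controls the dynamics on average inputs, since $\|e^{-i\hat Ht}-e^{-iHt}\|_2\le|t|\,\|\hat H-H\|_2$. Operator-norm accuracy is impossible in polynomial time, because an unknown projector $|z\rangle\langle z|$ has $D=1$ and takes time $\Omega(2^{n/2})$ to identify [24].

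A *shot* consists of single-qubit preparations, rotations and projective measurements, interleaved with forward evolutions $e^{-iHt}$. The evolution is paused during these operations, and there are no ancillas. We allow *feed-forward*: the basis in which a qubit is measured may depend on earlier outcomes in the same shot. Classical cost is counted in arithmetic operations on real numbers.

### 2.2 Noise Models

Our protocol probes $L$ twice while $R$ waits. Feed-forward takes time, so we allow noise of constant strength on the waiting qubits, in the spirit of the Pauli noise assumption of [1].

**Assumption 1.** Between the two probes at cut $k$, the register $R$ undergoes an unknown Pauli channel $\Lambda_k$. The channel is the same for all shots at this cut, and all its Pauli fidelities lie in $[1/2,1]$.

All other imperfections are described by one parameter.

**Assumption 2.** Conditioned on all earlier shots, the record of a shot is within total variation distance $\tau$ of the record produced by ideal operations and $\Lambda_k$.

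A shot has $O(n)$ operations, so Assumption 2 covers arbitrary errors of size $O(\tau/n)$ per operation. These errors may drift over time. The noiseless case is $\Lambda_k=\mathcal I$ and $\tau=0$.

## 3 Protocol Overview

The protocol has two stages.

- The first stage sweeps along the chain. At each cut it finds a small space $V_k\subset\mathsf H_k$ that contains the relevant left factors of $H$.
- The second stage estimates the coefficients of $H$ in the space $V_{n-1}\otimes\mathsf H_1$.

Both stages use a single primitive, which we describe first.

### 3.1 Stage 1. Subspace estimation

#### 3.1.1 Probing a matrix product operator

Let $W\in\mathsf H_k$ be a known traceless operator with $\|W\|_2=1$. The operator on $R$ that accompanies $W$ in $H$ is
$$K_W=2^{-k}\operatorname{Tr}_L[(W\otimes I)H]\in\mathsf H_{n-k}.$$
We want to apply $K_W$ to $R$ in expectation. Expanding $W$ in Pauli strings would incur an exponentially large variance. We instead expand it in rank-one terms $|x\rangle\langle w_x|$, with $x$ a product state orthogonal to $w_x$.

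Let $W^Z$ be the diagonal part of $W$ in the computational basis. Let $\mathcal X$ consist of the $2^k$ computational basis states and the $2^k$ product $X$-basis states. Put
$$|w_x\rangle=\begin{cases}(W-W^Z)|x\rangle&\text{for }x\text{ in the computational basis},\\ W^Z|x\rangle&\text{for }x\text{ in the }X\text{ basis}.\end{cases}$$
The operator $W-W^Z$ has zero diagonal in the first basis. The traceless operator $W^Z$ has zero diagonal in the second. The two are Hermitian and orthogonal, so
$$\langle x|w_x\rangle=0,\qquad\sum_{x\in\mathcal X}|x\rangle\langle w_x|=W,\qquad\sum_{x\in\mathcal X}\|w_x\|^2=2^k.\tag{1}$$
Define probabilities and weights by
$$p_x=\frac{1+\|w_x\|^2}{3\cdot2^k},\qquad\omega_x=\frac{3\|w_x\|}{1+\|w_x\|^2}\le\frac32.\tag{2}$$

For $w_x\ne0$, write $\hat w_x=w_x/\|w_x\|$. The two states
$$|u_\pm\rangle=\big(|x\rangle\mp i|\hat w_x\rangle\big)/\sqrt2\tag{3}$$
are orthogonal. They may be highly entangled, but adaptive single-qubit measurements distinguish them perfectly (Lemma 1).

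To extract a first derivative in time, fix an integer $m$ and the times $t_\nu=(1-\cos(\nu\pi/m))/2$ for $0\le\nu\le m$. Let $c_\nu$ be the derivative at $0$ of the $\nu$th Lagrange polynomial for these nodes. Lemma 2 shows that $\sum_\nu|c_\nu|=2m^2$.

> **Algorithm 1. Operator Probe: $\mathrm{OP}(W)$**
> 1. Draw $x$ with probability $p_x$ and $\nu$ with probability $|c_\nu|/(2m^2)$. If $w_x=0$, return $0$.
> 2. Prepare $L$ in $|x\rangle$ and evolve the whole system for time $t_\nu$.
> 3. Measure $L$ with the adaptive measurement that distinguishes $u_+$ from $u_-$. Call the result $f\in\{+1,-1\}$. Leave $R$ untouched.
> 4. Return $\xi=m^2\operatorname{sgn}(c_\nu)\,\omega_xf$.

Let $\mathcal A_W(\sigma)$ be the expectation of $\xi$ times the final state of $R$, when $R$ starts in $\sigma$. This is a linear map of $\sigma$. Write
$$\eta=\frac{3m^22^m}{(m+1)!},\qquad M=\frac{9m^4}{4}.$$

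**Proposition 1.** *The ideal probe satisfies $|\xi|\le\sqrt M$, and for every Hermitian $\sigma$,*
$$\Big\|\mathcal A_W(\sigma)-\tfrac12(K_W\sigma+\sigma K_W)\Big\|_1\le\eta\|\sigma\|_1.$$
*Moreover $\|K_W\|\le3/2$. If $W$ is given as an MPO of bond dimension $\chi$, one probe takes $\mathrm{poly}(n,\chi,m)$ classical operations.*

*Proof.* To first order in time, the measurement reads out $\langle\hat w_x|H|x\rangle$, and Eq. (1) reassembles these operators into $K_W$. The calculation is in Appendix B.1. ∎

#### 3.1.2 From probes to subspaces

Let $W_1,\dots,W_r\in\mathsf H_k$ be traceless and orthonormal, and let $O$ be the matrix whose columns are their Pauli coefficients. Define the Gram matrices
$$G_{ij}=\langle K_{W_i},K_{W_j}\rangle,\qquad G^\Lambda_{ij}=\langle K_{W_i},\Lambda_k(K_{W_j})\rangle.$$
The Pauli coefficients of $K_{W_i}$ form the $i$th row of $O^{\mathsf T}S_k(H)$, and $\Lambda_k$ is diagonal on the Pauli basis. Hence
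$$G=O^{\mathsf T}S_k(H)S_k(H)^{\mathsf T}O,\qquad\tfrac12G\preceq G^\Lambda\preceq G.\tag{4}$$

If $R$ starts maximally mixed, a first probe imprints $K_{W_j}$ on it, and a second probe reads off the overlap with $K_{W_i}$.

Fix an accuracy $\theta\in(0,1)$ and a failure probability $\delta$. Let $m$ be the least positive integer with $\eta\le\theta^2/112$, so that $m=O(\log(2/\theta))$. Put
$$N=\Big\lceil128M^2\theta^{-2}\big(r\ln9+\ln(2n/\delta)\big)\Big\rceil.$$

> **Algorithm 2. Gram Estimator: $\mathrm{GE}(W_1,\dots,W_r)$**
> 1. For every ordered pair $(i,j)$, repeat the following shot $N$ times. Prepare $R$ in a uniformly random computational basis state. Run $\mathrm{OP}(W_j)$ and then $\mathrm{OP}(W_i)$, without resetting $R$. Multiply the two outputs.
> 2. Let $\tilde G_{ij}$ be the average. Return $\hat G=(\tilde G+\tilde G^{\mathsf T})/2$.

After the first probe, $L$ is in a known product state. Single-qubit rotations therefore prepare it for the second probe.

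**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $r\le7/\theta$ and $\tau\le\theta/(8Mr)$. Then $\|\hat G-G^\Lambda\|\le\theta$ with probability at least $1-\delta/n$.*

*Proof.* We compose Proposition 1 with itself and apply martingale concentration. See Appendix B.2. ∎

The sweep starts from $V_0=\mathbb R$. Each $V_k$ is stored as an orthonormal basis containing the identity. At cut $k$, the *candidates* $W_1,\dots,W_r$ are all products of a basis element of $V_{k-1}$ with a Pauli matrix on qubit $k$, except the identity. Thus $r=4\dim V_{k-1}-1$.

We estimate the Gram matrix of the candidates. The new basis of $V_k$ consists of the identity and the operators $\sum_iv_iW_i$, where $v$ runs over orthonormal eigenvectors of $\hat G$ with eigenvalue greater than $2\theta$. The identity is always kept, because terms acting only on $R$ are invisible to the probe.

Let $\Pi_k$ be the orthogonal projector onto $V_k\otimes\mathsf H_{n-k}$.

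**Proposition 3.** *Suppose $\|\hat G-G^\Lambda\|\le\theta$ at cuts $1,\dots,k$. Then for every $D\ge0$,*
$$\dim V_k\le1+D+\mathrm{opt}_D^2/\theta,\qquad\|H-\Pi_kH\|_2^2\le\mathrm{opt}_D^2+6kD\theta.$$

*Proof.* The pieces discarded at different cuts are orthogonal. Each has small singular values, so no operator of small bond dimension can capture much of it. See Appendix C. ∎

Eq. (4) holds for any orthonormal candidates, however inaccurate the earlier steps were. This is why errors add along the sweep and are not amplified.

### 3.2 Stage 2. Coefficient estimation

At $k=n$ the register $R$ is empty, and $K_W$ is the number $\langle W,H\rangle$. Form the candidates $W_1,\dots,W_r$ from $V_{n-1}$ as before. Since $H$ is traceless,
$$\Pi_{n-1}H=\sum_ih_iW_i,\qquad h_i=\langle W_i,H\rangle.$$
Let $\hat h_i$ be the average of $N$ runs of $\mathrm{OP}(W_i)$. The probe is linear in $H$, so it recovers signs and magnitudes together.

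**Proposition 4.** *Under the hypotheses of Proposition 2, the Euclidean error satisfies $\|\hat h-h\|\le\theta$ with probability at least $1-\delta/n$.*

*Proof.* See Appendix B.2. ∎

## 4 Main Theorem

The two stages combine into the following algorithm. It takes no bond dimension as input.

> **Algorithm 3. Hamiltonian Estimator**
> 1. Input $\theta$ and $\delta$. Set $V_0=\mathbb R$.
> 2. For $k=1,\dots,n-1$, form the candidates, run Algorithm 2, and construct $V_k$. Abort if $\dim V_k>1+1/\theta$.
> 3. Form the candidates at $k=n$ and estimate $\hat h$.
> 4. Return $\hat H=\sum_i\hat h_iW_i$.

Below, $\tilde O$ hides factors polylogarithmic in $n$, $1/\theta$ and $1/\delta$.

**Theorem 1.** *Let $H$ be any traceless $n$-qubit Hamiltonian with $\|H\|\le1$. For $\theta,\delta\in(0,1)$, define*
$$\chi=1+\min_{D\ge0}\big(D+\mathrm{opt}_D^2/\theta\big)\le1+1/\theta.$$
*Suppose Assumptions 1 and 2 hold with $\tau\le\theta/(72m^4\chi)$. With probability at least $1-\delta$, Algorithm 3 uses $\tilde O(n\chi^3/\theta^2)$ shots and $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ classical operations. It returns an MPO $\hat H$ of bond dimension at most $\chi$ with*
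$$\|\hat H-H\|_2^2\le\min_{D\ge1}\big(\mathrm{opt}_D^2+6nD\theta\big).$$
*Each shot uses only single-qubit operations and at most two evolutions, each of duration at most $1$. In particular, for $\epsilon\in(0,1)$:*

**(a)** *For every $H$ and $D\ge1$, the choice $\theta=\epsilon^2/(6nD)$ gives $\|\hat H-H\|_2^2\le\mathrm{opt}_D^2+\epsilon^2$ in time $\mathrm{poly}(n,D,1/\epsilon,\log(1/\delta))$.*

**(b)** *If $H$ has bond dimension at most $D$, the same choice gives $\|\hat H-H\|_2\le\epsilon$ with $\tilde O(n^3D^5/\epsilon^4)$ shots. The output has bond dimension at most $D+1$.*

**(c)** *In case (b), let $S_k^0$ be $S_k(H)$ with its identity row set to zero. Suppose every nonzero singular value of every $S_k^0$ is at least $\gamma\in(0,1]$, and $\epsilon\le\gamma/4$. Then $\theta=\epsilon\gamma/(8\sqrt{nD})$ gives error at most $\epsilon$ with $\tilde O\big(n^2D^4/(\gamma^2\epsilon^2)\big)$ shots.*

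*Proof.* We combine Propositions 2–4 and count shots. Part (c) needs an additional eigenvector perturbation bound. The details are in Appendix D. ∎

**Remark 1.** The shortest nonzero evolution has duration $t_1\ge1/m^2$, so the required time resolution is only polylogarithmic in the accuracy. The unknown Hamiltonian never has to be reversed, controlled or simulated classically.

## 5 Necessity of Feed-Forward

We now show that feed-forward cannot simply be removed from the protocol.

In a protocol *without feed-forward*, each qubit has a private register of $a$ ancilla qubits, and everything starts in $|0\rangle$. Before, between and after the evolutions, an arbitrary unitary acts on each qubit together with its own register. At the end, everything is measured in the computational basis. The unitaries and evolution times may depend on earlier shots and on classical randomness.

By deferring measurements, this model includes arbitrary single-qubit pulses and up to $a$ mid-circuit measurements or resets of each qubit. A qubit may react to its own earlier outcomes, but not to those of other qubits in the same shot.

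**Theorem 2.** *For all integers $q,a\ge1$ there are constants $D$ and $c>0$ with the following property. For all large $n$ there is a traceless $H_0$ of bond dimension at most $D$, with $H_0^2=I$, such that for every $\lambda\in(0,1]$, a protocol without feed-forward that distinguishes $\lambda H_0$ from $-\lambda H_0$ with success probability $2/3$ needs*

**(a)** *$\Omega(2^{cn})$ shots, if each shot contains at most $q$ evolutions of arbitrary duration;*

**(b)** *$\Omega(\min\{2^{cn},(\lambda T)^{-q}\})$ shots, if each shot contains any number of evolutions of total duration at most $T$.*

*Proof.* We take $H_0$ to be a tensor power of a reflection on a constant number of qubits. The sign appears only in interference between odd and even numbers of applications of $H_0$. For a suitable reflection, every block suppresses this interference by a constant factor. See Appendix E. ∎

Learning to error $\epsilon$ distinguishes the two cases when $\lambda=2\epsilon$. Part (a) with $q=2$ is therefore an exponential separation from Theorem 1, at constant $D$ and $\epsilon$ and with the same number of evolutions per shot.

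Part (b) allows arbitrarily fast pulses. Taking $\epsilon=1/n$ and $q$ large, it excludes every $\mathrm{poly}(n,D,1/\epsilon)$ learner without feed-forward whose shots have evolution time at most $\epsilon^{-0.99}$.

## 6 Conclusion

We have shown that small bond dimension is enough for efficient Hamiltonian learning with single-qubit operations, with no need for sparsity or locality. The protocol competes with the best MPO approximation of an arbitrary bounded Hamiltonian. It relies on classical feed-forward, and Theorem 2 shows that this is necessary for shots with few or short evolutions.

The results have limitations. The exponents are not optimized, and the specialized methods [6, 8] are much faster on sparse Hamiltonians. Apart from the memory noise of Assumption 1, we tolerate only inverse-polynomial errors, which is weaker than the SPAM robustness of randomized benchmarking. Bond dimension refers to a given ordering of the qubits, although sums of product operators do not depend on that choice.

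Three questions remain open here. Can the $\epsilon^{-2}$ scaling be reached efficiently without a singular value bound? Can an unknown ordering be found in polynomial time? Can pulsed evolutions of duration $1/\epsilon$ or longer replace feed-forward?

## References

[1] W. Yu, J. Sun, Z. Han, and X. Yuan. Robust and efficient Hamiltonian learning. *Quantum* 7, 1045 (2023). arXiv:2201.00190.

[2] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 200403 (2023).

[3] A. Bakshi, A. Liu, A. Moitra, and E. Tang. Structure learning of Hamiltonians from real-time evolution. arXiv:2405.00082.

[4] A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. arXiv:2410.21635.

[5] H.-Y. Hu et al. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv:2502.11900.

[6] A. Abbas et al. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. arXiv:2509.09813.

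[7] Z. Xu, G. Liu, and S. Chen. SPAM-robust learnability of quantum dynamics. arXiv:2611.05561.

[8] T. Zhou and W. Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486.

[9] E. He, Z. Li, N. Scully, S. Zhou, and Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.

[10] U. Schollwöck. The density-matrix renormalization group in the age of matrix product states. *Ann. Phys.* 326, 96 (2011).

[11] F. Wilde et al. Scalably learning quantum many-body Hamiltonians from dynamical data. arXiv:2209.14328.

[12] J. Castaneda and N. Wiebe. Hamiltonian learning via shadow tomography of pseudo-Choi states. arXiv:2308.13020.

[13] M. Cramer et al. Efficient quantum state tomography. *Nat. Commun.* 1, 149 (2010).

[14] A. Bakshi et al. Learning the closest product state. arXiv:2411.04283.

[15] C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

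[16] S. Lee, L. Jiang, and K. Sharma. Learning sparse quantum states from single-qubit measurements. arXiv:2609.35648.

[17] J. Walgate, A. J. Short, L. Hardy, and V. Vedral. Local distinguishability of multipartite orthogonal quantum states. *Phys. Rev. Lett.* 85, 4972 (2000).

[18] S. Zhou, C.-L. Zou, and L. Jiang. Saturating the quantum Cramér–Rao bound using LOCC. *Quantum Sci. Technol.* 5, 025005 (2020).

[19] M. Gupta, W. He, and R. O'Donnell. Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355.

[20] P. Wang, C. Chen, X. Peng, J. Wrachtrup, and R.-B. Liu. Characterization of arbitrary-order correlations in quantum baths by weak measurement. *Phys. Rev. Lett.* 123, 050603 (2019).

[21] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2295 (2011).

[22] D. Stilck França et al. Efficient and robust estimation of many-qubit Hamiltonians. arXiv:2205.09567.

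[23] A. Gu, L. Cincio, and P. J. Coles. Practical black box Hamiltonian learning. arXiv:2206.15464.

[24] E. Farhi and S. Gutmann. Analog analogue of a digital quantum computation. *Phys. Rev. A* 57, 2403 (1998).

[25] E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18, no. 78 (2013).

## A Preliminaries

### A.1 Adaptive measurements

**Lemma 1** (Walgate et al. [17]). *For orthonormal $k$-qubit states $u_+$ and $u_-$, there are an orthonormal basis $\{|y\rangle\}$, measurable one qubit at a time with feed-forward, and signs $f(y)$, such that*
$$F=\sum_yf(y)|y\rangle\langle y|\quad\text{satisfies}\quad F|u_\pm\rangle=\pm|u_\pm\rangle.$$
*If $u_\pm$ are matrix product states of bond dimension $\chi$, one run of the measurement takes $\mathrm{poly}(k,\chi)$ classical operations.*

*Proof.* After the outcome states $y_1,\dots,y_{j-1}$ have been observed, form the $2\times2$ matrix
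$$T_j=\operatorname{Tr}_{j+1,\dots,k}\Big[\langle y_1\cdots y_{j-1}|\,\big(|u_+\rangle\langle u_-|\big)\,|y_1\cdots y_{j-1}\rangle\Big].$$
Orthogonality gives $\operatorname{Tr}T_1=0$. If $T_j$ is traceless, it equals $(\mathbf a+i\mathbf b)\cdot(X,Y,Z)$ for some $\mathbf a,\mathbf b\in\mathbb R^3$. Measure qubit $j$ along an axis orthogonal to both $\mathbf a$ and $\mathbf b$. Then $\langle y_j|T_j|y_j\rangle=0$ for both outcomes, and this number is $\operatorname{Tr}T_{j+1}$.

After the last qubit, $\langle y|u_+\rangle\langle u_-|y\rangle=0$ for every $y$. Set $f(y)=+1$ if $|\langle y|u_+\rangle|\ge|\langle y|u_-\rangle|$, and $f(y)=-1$ otherwise. Then $f=\pm1$ on the support of $u_\pm$, as required. All quantities used are contractions of matrix product states with product operators. ∎

### A.2 Differentiation in time

**Lemma 2.** *The coefficients of Section 3.1.1 satisfy $\sum_\nu|c_\nu|=2m^2$. If a smooth function $g$ from $[0,1]$ to a finite-dimensional normed space has $\|g^{(m+1)}\|\le C$ everywhere, then*
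$$\Big\|\sum_\nu c_\nu g(t_\nu)-g'(0)\Big\|\le\frac{2m^2C}{(m+1)!}.$$

*Proof.* The formula is exact for polynomials of degree at most $m$. Since $0=t_0<\dots<t_m$, we have
$$c_0=-\sum_{\mu\ge1}\frac1{t_\mu},\qquad c_\nu=\frac1{t_\nu}\prod_{\mu\ne0,\nu}\frac{t_\mu}{t_\mu-t_\nu}\quad(\nu\ge1).$$
So $c_\nu$ has sign $(-1)^{\nu+1}$. The Chebyshev polynomial of degree $m$, evaluated at $1-2t$, equals $(-1)^\nu$ at $t_\nu$ and has derivative $-2m^2$ at $t=0$. This gives $\sum_\nu|c_\nu|=2m^2$.

For the second claim, subtract from $g$ its degree-$m$ Taylor polynomial at $0$. The remainder has zero derivative at $0$ and norm at most $C/(m+1)!$ on $[0,1]$. ∎

## B Operator Probe

### B.1 Proof of Proposition 1

Eq. (1) shows that the $p_x$ sum to one. Eq. (2) gives $|\xi|\le3m^2/2=\sqrt M$.

Fix $x$ with $w_x\ne0$, and let $F$ be the observable of Lemma 1 for the states in Eq. (3). Since $x=(u_++u_-)/\sqrt2$,
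$$F|x\rangle=(|u_+\rangle-|u_-\rangle)/\sqrt2=-i|\hat w_x\rangle.$$
After evolution for time $t$ and measurement of $L$, the state of $R$ weighted by the result $f$ has expectation
$$g_x(t)=\operatorname{Tr}_L\big[(F\otimes I)\,e^{-iHt}(|x\rangle\langle x|\otimes\sigma)e^{iHt}\big].$$
Let $A_x=\langle\hat w_x|H|x\rangle$, an operator on $R$ of norm at most $1$. Differentiating gives
$$g_x'(0)=-i\langle x|FH|x\rangle\,\sigma+i\sigma\,\langle x|HF|x\rangle=A_x\sigma+\sigma A_x^\dagger.\tag{5}$$

Now $p_x\omega_x=2^{-k}\|w_x\|$. By Eq. (1),
$$\sum_xp_x\omega_xA_x=2^{-k}\sum_x\langle w_x|H|x\rangle=2^{-k}\operatorname{Tr}_L[(W\otimes I)H]=K_W,\tag{6}$$
where terms with $w_x=0$ are omitted. In particular, $\|K_W\|\le3/2$.

By the definition of the probe,
$$\mathcal A_W(\sigma)=\frac12\sum_xp_x\omega_x\sum_\nu c_\nu g_x(t_\nu).$$
Replace the inner sum by $g_x'(0)$. Because $K_W$ is Hermitian, Eqs. (5) and (6) then give $\frac12(K_W\sigma+\sigma K_W)$.

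Each time derivative introduces one commutator with $H$, so $\|g_x^{(m+1)}(t)\|_1\le2^{m+1}\|\sigma\|_1$. By Lemma 2, the replacement costs at most
$$\frac12\cdot\frac32\cdot\frac{2m^2\,2^{m+1}}{(m+1)!}\|\sigma\|_1=\eta\|\sigma\|_1.$$

It remains to check efficiency. The operator $W^Z$ is obtained by deleting the $X$ and $Y$ components of every tensor of $W$. Hence $w_x$ and $u_\pm$ are matrix product states of bond dimension at most $2\chi+1$, and Lemma 1 applies.

The distribution $p$ is a mixture of the uniform distribution on $\mathcal X$ and the distribution $2^{-k}\|w_x\|^2$. The latter is given by the diagonal entries of the MPOs $(W-W^Z)^2$ and $(W^Z)^2$ in the respective bases. Its marginals are partial traces of these MPOs, so it can be sampled one qubit at a time. ∎

### B.2 Proofs of Propositions 2 and 4

Write $\mathcal K_i(\sigma)=\frac12(K_{W_i}\sigma+\sigma K_{W_i})$ and $\sigma_0=I/2^{n-k}$. The two probes use independent randomness, and $L$ is prepared afresh for the second. With ideal operations and the channel $\Lambda_k$, the product of their outputs therefore has expectation
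$$\operatorname{Tr}\big[\mathcal A_{W_i}\circ\Lambda_k\circ\mathcal A_{W_j}(\sigma_0)\big].$$
Replacing each $\mathcal A$ by the corresponding $\mathcal K$ gives
$$2^{-(n-k)}\operatorname{Tr}\big[K_{W_i}\Lambda_k(K_{W_j})\big]=G^\Lambda_{ij}.$$
Each $\mathcal K_i$ increases the trace norm by a factor of at most $3/2$, and $\Lambda_k$ does not increase it. The replacement therefore costs at most $\eta(3/2+\eta)+3\eta/2\le4\eta$.

The output of a shot is bounded by $M$. By Assumption 2, its conditional mean given all earlier shots is within $4\eta+2M\tau$ of $G^\Lambda_{ij}$.

Decompose $\tilde G-G^\Lambda=E+E'$. The entries of $E$ are averages of martingale differences, and $E'$ collects the conditional biases. The hypotheses and the choice of $m$ give
$$\|E'\|\le r(4\eta+2M\tau)\le\theta/4+\theta/4.$$

For a fixed unit vector $v\in\mathbb R^r$, the number $v^{\mathsf T}Ev$ is a sum of $r^2N$ martingale differences bounded by $2M|v_iv_j|/N$. The squares of these bounds sum to $4M^2/N$. Azuma's inequality gives
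$$\Pr\big(|v^{\mathsf T}Ev|>\theta/4\big)\le2\exp\Big(-\frac{N\theta^2}{128M^2}\Big)\le\frac{\delta}{n\,9^r}.$$
The unit sphere has a $1/4$-net of size at most $9^r$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So $\|(E+E^{\mathsf T})/2\|\le\theta/2$ with probability at least $1-\delta/n$. This proves Proposition 2.

For Proposition 4, each shot contains one probe. Its output is bounded by $M$, and its conditional mean is within $\eta+2M\tau$ of $h_i$. The bias vector thus has norm at most $\theta/2$.

The inner product of $v$ with the martingale part is a sum of $rN$ differences bounded by $2M|v_i|/N$. The squares again sum to $4M^2/N$. The same tail bound and the same net show that the martingale part has norm at most $\theta/2$ with probability at least $1-\delta/n$. ∎

## C Subspace Estimation

*Proof of Proposition 3.* Let $A$ be a Hermitian operator of bond dimension at most $D$ that attains $\mathrm{opt}_D$. Eigenvalues $\lambda_j$ are listed in decreasing order. We use the Eckart–Young theorem: the squared Frobenius distance from a matrix to the matrices of rank at most $D$ is the sum of its squared singular values beyond the $D$th.

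*Dimension.* The matrix $O^{\mathsf T}S_k(A)$ has rank at most $D$. Its Frobenius distance from $O^{\mathsf T}S_k(H)$ is at most $\mathrm{opt}_D$. By Eq. (4),
$$\sum_{j>D}\lambda_j(G)\le\mathrm{opt}_D^2.$$
If the $j$th eigenvector of $\hat G$ is kept, Weyl's inequality and Eq. (4) give $\lambda_j(G)\ge\lambda_j(G^\Lambda)>\theta$. At most $D+\mathrm{opt}_D^2/\theta$ eigenvectors are therefore kept. Adding the identity gives the first claim.

*Error.* Since $V_l\subset V_{l-1}\otimes\mathsf H_1$, the projectors $\Pi_l$ are nested, with $\Pi_0$ the identity map. The differences $\Delta_l=\Pi_{l-1}-\Pi_l$ are mutually orthogonal projectors, so
$$\|H-\Pi_kH\|_2^2=\sum_{l\le k}\|\Delta_lH\|_2^2.\tag{7}$$

Fix a cut $l$, and let $Q$ project onto the discarded eigenvectors of $\hat G$ at this cut. For every $B\in\mathsf H_n$,
$$S_l(\Delta_lB)=OQO^{\mathsf T}S_l(B).$$
In particular, $S_l(\Delta_lA)$ has rank at most $D$. The nonzero squared singular values of $S_l(\Delta_lH)$ are the nonzero eigenvalues of $QGQ$. They are small, because
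$$QGQ\preceq2\,QG^\Lambda Q\preceq2\,Q(\hat G+\theta I)Q\preceq6\theta\,Q.$$
The Eckart–Young theorem now gives
$$\|\Delta_l(H-A)\|_2^2\ge\|\Delta_lH\|_2^2-6D\theta.$$
Sum this over $l\le k$. By orthogonality, the left sides sum to at most $\|H-A\|_2^2=\mathrm{opt}_D^2$. Eq. (7) then gives the second claim. ∎

## D Main Theorem

*Proof of Theorem 1.* Taking $D=0$ gives $\mathrm{opt}_0=\|H\|_2\le1$, so $\chi\le1+1/\theta$.

Suppose the estimates at all cuts before $k$ are accurate to $\theta$. Proposition 3 gives $\dim V_{k-1}\le\chi$, so the algorithm has not aborted and
$$r\le4\chi-1\le7/\theta,\qquad8Mr\le72m^4\chi.$$
The hypotheses of Proposition 2 therefore hold at cut $k$, and likewise those of Proposition 4 at $k=n$. By a union bound, all $n$ estimates are accurate with probability at least $1-\delta$. We work on this event.

The operator $\hat H$ lies in the range of $\Pi_{n-1}$. Hence
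$$\|\hat H-H\|_2^2=\|H-\Pi_{n-1}H\|_2^2+\|\hat h-h\|^2.\tag{8}$$
For $D\ge1$, this is at most $\mathrm{opt}_D^2+6(n-1)D\theta+\theta^2\le\mathrm{opt}_D^2+6nD\theta$.

Each basis element of $V_k$ is a linear combination of products of basis elements of $V_{k-1}$ with Pauli matrices. The coefficients of these combinations are the tensors of an MPO. So every candidate, and also $\hat H$, is stored as an MPO of bond dimension at most $\chi$.

Each of the $n$ steps uses at most $r^2N=\tilde O(\chi^3/\theta^2)$ shots. Proposition 1 bounds the classical work per shot. The remaining work is the diagonalization of $n-1$ matrices of size $O(\chi)$.

Parts (a) and (b) follow by substitution, since $\chi\le D+1$ when $\mathrm{opt}_D=0$.

For part (c), we show by induction that $\|\Delta_kH\|_2^2\le\epsilon^2/n$ at every cut. Assume this for the earlier cuts. Then $\|H-\Pi_{k-1}H\|_2\le\epsilon$ by Eq. (7).

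The candidates and the identity together span $V_{k-1}\otimes\mathsf H_1$. Hence
$$S_k^0-OO^{\mathsf T}S_k^0=S_k(H-\Pi_{k-1}H),$$
which has norm at most $\epsilon$. The rank of $OO^{\mathsf T}S_k^0$ is at most that of $S_k^0$. By Weyl's inequality, its nonzero singular values are therefore at least $\gamma-\epsilon\ge\gamma/2$.

The candidates are traceless, so $O^{\mathsf T}S_k^0=O^{\mathsf T}S_k(H)$. By Eq. (4), $G^\Lambda$ has at most $D$ nonzero eigenvalues, and each is at least $\gamma^2/8\ge4\theta$.

Let $v$ be a unit eigenvector of $G^\Lambda$ with nonzero eigenvalue $\mu$. The projector $Q$ commutes with $\hat G$, and $\hat G\preceq2\theta$ on its range. Thus
$$\theta\ge\|Q(\hat G-G^\Lambda)v\|=\|(\hat G-\mu)Qv\|\ge(\mu-2\theta)\|Qv\|\ge\tfrac\mu2\|Qv\|.$$
Summing over an orthonormal family of such eigenvectors gives
$$\|\Delta_kH\|_2^2=\operatorname{Tr}(QG)\le2\operatorname{Tr}(QG^\Lambda)\le2\sum_\mu\frac{4\theta^2}{\mu}\le\frac{64D\theta^2}{\gamma^2}=\frac{\epsilon^2}{n}.$$
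This closes the induction. Since $\theta^2\le\epsilon^2/n$, Eqs. (7) and (8) give error at most $\epsilon$. The number of shots is $\tilde O(nD^3/\theta^2)$, as claimed. ∎

## E Lower Bound

### E.1 Odd and even polynomials

Expectations in this subsection are over the uniform measure on the unit sphere $S^2\subset\mathbb R^3$.

**Lemma 3.** *For every $q$ there is $\kappa\in(0,1)$ with the following property. If $f$ is an odd and $g$ an even complex polynomial on $S^2$, both of degree at most $2q$, then*
$$\mathbb E|f||g|\le(1-\kappa)\,\frac{\mathbb E|f|^2+\mathbb E|g|^2}{2}.$$

*Proof.* We first show that $|f|=|g|$ on $S^2$ forces $f=g=0$. Otherwise both are nonzero. Let $\rho=z_1^2+z_2^2+z_3^2$. After multiplying monomials by powers of $\rho$, we may take $f$ homogeneous of odd degree $i$ and $g$ homogeneous of even degree $j$.

Let a bar denote conjugation of coefficients. Then
$$f\bar f\,\rho^{\,j}=g\bar g\,\rho^{\,i}$$
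as polynomials, because both sides are homogeneous of the same degree and agree on $S^2$.

The polynomial $\rho$ is irreducible in $\mathbb C[z_1,z_2,z_3]$ and has real coefficients. It therefore divides $f$ and $\bar f$ to the same order, and likewise $g$ and $\bar g$. By unique factorization, its multiplicity is even on the left and odd on the right. This is a contradiction.

The pairs with $\mathbb E|f|^2+\mathbb E|g|^2=2$ form a compact subset of a finite-dimensional function space. On this set, $\mathbb E(|f|-|g|)^2=2-2\,\mathbb E|f||g|$ is continuous and positive. It is thus bounded below by some $2\kappa$ with $\kappa\in(0,1)$. The claim follows by scaling. ∎

### E.2 A hard block

Consider $b$ qubits with their private registers. A *block circuit* $\mathcal U$ starts from $|0\cdots0\rangle$ and applies $2q+1$ layers. Each layer consists of one unitary on each qubit and its register. There are $2q$ slots between the layers.

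Given a unitary $B$ on the $b$ qubits and a set $S$ of slots, let $\varphi_S$ be the final state when $B$ is inserted in exactly the slots in $S$. Define
$$\beta_{S,S'}(B,\mathcal U)=\sum_y|\langle y|\varphi_S\rangle|\,|\langle y|\varphi_{S'}\rangle|,$$
where $y$ runs over the computational basis.

**Lemma 4.** *For all $q,a$ there are $b$ and a traceless Hermitian unitary $B$ on $b$ qubits such that $\beta_{S,S'}(B,\mathcal U)\le1-\kappa/2$ for every block circuit $\mathcal U$, whenever $|S|$ is odd and $|S'|$ is even.*

*Proof.* Let $B=VZ_1V^\dagger$ with $V$ Haar random in $U(2^b)$. Fix $\mathcal U$, $S$ and $S'$. For $z\in S^2$, put
$$B_z=V(z_1X_1+z_2Y_1+z_3Z_1)V^\dagger.$$
Each $B_z$ is unitary and has the same distribution as $B$.

For fixed $V$, the amplitudes $\langle y|\varphi_S\rangle$ computed with $B_z$ are odd polynomials in $z$ of degree at most $2q$. The amplitudes $\langle y|\varphi_{S'}\rangle$ are even polynomials. Apply Lemma 3 to each $y$ and sum. Both states are normalized, so $\mathbb E_z\,\beta_{S,S'}(B_z,\mathcal U)\le1-\kappa$. Averaging over $V$ gives
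$$\mathbb E_V\,\beta_{S,S'}(B,\mathcal U)\le1-\kappa.$$

By the Cauchy–Schwarz inequality, $\beta_{S,S'}$ changes by at most the sum of the changes in $\varphi_S$ and $\varphi_{S'}$. It is therefore $8q$-Lipschitz in $V$ with respect to the unnormalized Hilbert–Schmidt norm.

We use concentration on the unitary group [25]. An $\ell$-Lipschitz function on $U(d)$ exceeds its mean by $t$ with probability at most $\exp(-c_0dt^2/\ell^2)$, where $c_0>0$ is an absolute constant. Hence
$$\Pr\big(\beta_{S,S'}>1-3\kappa/4\big)\le\exp\big(-\Omega_q(2^b)\big).$$

A block circuit is specified by $b(2q+1)$ unitaries of dimension $2^{a+1}$. Moving each by at most $\kappa/(8b(2q+1))$ in operator norm changes $\beta_{S,S'}$ by at most $\kappa/4$. A net of circuits at this resolution has size $\exp(O_{q,a}(b\log b))$.

Take a union bound over the net and the at most $16^q$ pairs $(S,S')$. For a sufficiently large constant $b$, the total failure probability is below one. Any $B$ outside the failure event has the stated property. ∎

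### E.3 Proof of Theorem 2

Take $B$ from Lemma 4. Let $J=\lfloor n/b\rfloor$ and $H_0=B^{\otimes J}\otimes I$, with the blocks consecutive along the chain. This operator is traceless and squares to the identity. A cut passes through at most one block, so its bond dimension is at most $D=4^b$. Put $\zeta=(1-\kappa/2)^J=2^{-\Omega(n)}$.

Fix the unitaries and times of one shot. Call a *path* the final state obtained by deleting all evolutions and inserting $H_0$ at finitely many points of the circuit. Every path is a tensor product over the blocks and the leftover qubits.

Consider two paths $\Phi$ and $\Phi'$ with at most $q$ insertions each, one with an odd and one with an even number. Together they use at most $2q$ insertion points. Multiplying the unitaries between these points produces a block circuit in every block. Lemma 4 applies to each block, and the leftover qubits contribute a factor of at most one. Hence
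$$\sum_y|\langle y|\Phi\rangle|\,|\langle y|\Phi'\rangle|\le\zeta.\tag{9}$$

Suppose two vectors have the form $\Psi_{\mathrm e}\pm\Psi_{\mathrm o}$. Here $\Psi_{\mathrm e}$ and $\Psi_{\mathrm o}$ are combinations of such even and odd paths, with total absolute weights $w_{\mathrm e}$ and $w_{\mathrm o}$. By Eq. (9),
$$\frac12\sum_y\Big||\langle y|\Psi_{\mathrm e}+\Psi_{\mathrm o}\rangle|^2-|\langle y|\Psi_{\mathrm e}-\Psi_{\mathrm o}\rangle|^2\Big|\le2\sum_y|\langle y|\Psi_{\mathrm e}\rangle|\,|\langle y|\Psi_{\mathrm o}\rangle|\le2w_{\mathrm e}w_{\mathrm o}\zeta.\tag{10}$$

**(a)** Expand each evolution as
$$e^{\mp i\lambda H_0t}=\cos(\lambda t)\,I\mp i\sin(\lambda t)\,H_0.$$
The two final states are then exactly $\Psi_{\mathrm e}\pm\Psi_{\mathrm o}$, with $w_{\mathrm e}+w_{\mathrm o}\le2^{q/2}$. By Eq. (10), the two outcome distributions are within total variation distance $2^{q-1}\zeta$.

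**(b)** We may assume $\lambda T\le1$, since otherwise the claim is trivial. Expand the whole shot in its Dyson series. The order-$j$ term is an integral of paths with $j$ insertions. It has total absolute weight at most $(\lambda T)^j/j!$, and it acquires the factor $(-1)^j$ when the sign of the Hamiltonian is reversed.

The terms of order at most $q$ give $\Psi_{\mathrm e}\pm\Psi_{\mathrm o}$ with $w_{\mathrm e}w_{\mathrm o}\le\cosh(1)\sinh(1)<2$. The remaining terms have total norm at most $\varrho=(\lambda T)^{q+1}\le1$. Discarding them changes each vector of squared amplitudes by at most $\varrho(2+\varrho)\le3\varrho$ in $\ell_1$ norm. By Eq. (10), the two outcome distributions are within total variation distance $4\zeta+3(\lambda T)^{q+1}$.

Both bounds hold for every choice of unitaries and times, and hence after any history of earlier shots. Coupling the two runs shot by shot shows that the distance between the complete records is at most the number of shots times the one-shot bound. Success probability $2/3$ requires distance at least $1/3$. This proves both parts. ∎
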